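# Large swarms of fixed size in LcRiPSO: local convergence on Morse functions and optimal hitting time on strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bonyadi and Michalewicz introduced a rotationally invariant particle swarm optimizer, LcRiPSO, and stated that it is locally convergent for every swarm size, without giving a rate. We study the model used in their experiments, which has the global best topology and Gaussian perturbations proportional to distance. It is shown that the statement fails for two particles and small perturbations. It is then proven that, for mean-square stable coefficients with social coefficient larger than one, there is a swarm size $n_0$, *independent of the dimension and of the objective function*, from which on two guarantees hold. First, on Morse functions with bounded sublevel sets, every personal best approaches the local minimizers in probability. Second, on smooth strongly convex functions in $d$ dimensions, with a perturbation coefficient of order $d^{-1/2}$, all personal bests reach accuracy $\varepsilon$ in $O(d\log(1/\varepsilon))$ expected iterations, plus an initialization term. For a fixed swarm size and condition number this order is optimal. The constants are not computed, and the value of $n_0$ given by the proof is very large.

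**Keywords** Particle swarm optimizer · Local convergence · First hitting time · Swarm size · Problem scale

## 1 Introduction

This paper is concerned with the behavior of particle swarm optimization (PSO) (Kennedy and Eberhart 1995) on the problem

$$\text{minimize } F(x),\qquad x\in\mathbb R^d,$$

where $F$ is continuously differentiable and has bounded sublevel sets.

A swarm may contract to a point that is not a local minimizer. To prevent this, Bonyadi and Michalewicz (2014) replaced each attractor $y$ in the velocity update by a random point $f(y)$, and called the result LcRiPSO. Their main theorem states that the algorithm is locally convergent whenever $f(y)$ can fall anywhere in a neighborhood of $y$. They left the first hitting time open.

Three issues remain: *swarm size* (how many particles are needed), *local convergence* (whether it holds when the perturbations shrink with the swarm), and *problem scale* (how the running time depends on $d$). We address them for the specific model of that paper.

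1. With two particles and small perturbations the model fails on a parabola (Theorem 1). Hence the original theorem needs further hypotheses.
2. Under an explicit condition on the coefficients, one swarm size $n_0$ suffices in all dimensions. Every personal best then approaches the critical points of $F$, and the local minimizers if $F$ is a Morse function (Theorem 2).
3. For the same swarms, the expected hitting time on smooth strongly convex functions is $O(l^{-2}\log(1/\varepsilon))$ plus an initialization term, where $l$ is the perturbation coefficient. The constant depends on the swarm size and the condition number but not on $d$ (Theorem 3). The admissible choice $l\asymp d^{-1/2}$ gives the optimal order $d\log(1/\varepsilon)$.

The algorithm is not modified, no stagnation assumption is made, and the usual coefficient values are covered.

Section 2 defines the algorithm and reviews earlier work. Section 3 discusses the three issues. The positive results are stated in Sect. 4 and compared with earlier ones in Sect. 5. Section 6 concludes, and the appendices contain the proofs.

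## 2 Background

### 2.1 Basics of LcRiPSO

Each of $n\ge2$ particles has a position $x_t^i$, a velocity $V_t^i$ and a personal best $p_t^i$. The global best $g_t$ is a best personal best, with ties going to the lowest index. The attractors of particle $i$ are $q^i_{1,t}=p^i_t$ and $q^i_{2,t}=g_t$. Omitting the index $i$, Eqs. 16–18 of Bonyadi and Michalewicz (2014) read

$$V_{t+1}=\omega V_t+a_te_{1,t}+b_te_{2,t},\qquad e_{k,t}=q_{k,t}-x_t+\sigma_{k,t}Z_{k,t},\tag{1}$$

$$\sigma_{k,t}=\begin{cases}l\,\|q_{k,t}-x_t\|&\text{if }q_{k,t}\ne x_t,\\ \chi\,\sigma_{k,t-1}&\text{otherwise.}\end{cases}\tag{2}$$

Here $a_t\sim U[0,\varphi_1]$, $b_t\sim U[0,\varphi_2]$ and $Z_{k,t}\sim N(0,I)$. These variables are all independent, also across particles and iterations. All particles then move simultaneously:

$$x_{t+1}=x_t+V_{t+1},\qquad p_{t+1}=\begin{cases}x_{t+1}&\text{if }F(x_{t+1})\le F(p_t),\\ p_t&\text{otherwise.}\end{cases}\tag{3}$$

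The original formula has $\chi=l$, while the text accompanying it suggests $\chi=1$. We allow any $\chi\in[0,1]$.

Initially $p_0^i=x_0^i$, and the positions are not all equal. The initial velocities are arbitrary, as are those $\sigma^i_{k,0}\ge0$ that the first line of Eq. 2 leaves undefined. We write $\bar\sigma_t=\max_{i,k}\sigma^i_{k,t}$. Ignoring positions outside a box changes nothing if the box contains $\{F\le\max_iF(x_0^i)\}$.

Each local minimizer $c$ minimizes $F$ on an open neighborhood $I_c$. The optimality region $\mathcal R_\varepsilon$ is the union of the sets $\{x\in I_c:F(x)<F(c)+\varepsilon\}$. The algorithm is *locally convergent* on $F$ if $P(p_t^i\in\mathcal R_\varepsilon)\to1$ for all $i$ and all $\varepsilon>0$.

### 2.2 Some earlier results

Poli (2009) determined the mean-square stability region of a particle with fixed attractors. Van den Bergh and Engelbrecht (2010) studied the local convergence of a variant whose best particle performs a random search. They used the framework of Solis and Wets (1981), as did Bonyadi and Michalewicz (2014, 2016).

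Lehre and Witt (2013) showed that standard PSO with one or two particles can have infinite expected hitting time on the one-dimensional sphere. They obtained a finite time after adding noise of fixed size. Schmitt and Wanka (2013) proved convergence to local optima in one dimension, and in higher dimensions for a modified algorithm. Schmitt (2015) obtained time $O(\log(1/\varepsilon))$ on one-dimensional unimodal functions. Our Lemma 4 follows their idea that a swarm on a slope must expand.

Tong et al. (2021) proved almost sure convergence for variants with added noise. Huang et al. (2023) analyzed regularized continuous-time models through their mean-field limits. Borghi et al. (2026) treated a discrete-time model with a noise floor and no memory. Bianchi et al. (2026) derived a continuous-time limit with exact memory and no inertia.

For the (1+1) evolution strategy, linear convergence and its dependence on $d$ are known (Akimoto et al. 2022; Morinaga et al. 2024). From that literature we take the idea of a potential that adds a penalty for a small step size to the logarithm of the error. The strategy has an explicit success-based rule for enlarging its step size, whereas LcRiPSO has none.

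## 3 Some issues in the convergence of LcRiPSO and their significance

### 3.1 Swarm size

Gaussian perturbations with positive variance satisfy the hypothesis of the original theorem, for every $n$ and every $l>0$. Its conclusion can nevertheless fail.

**Theorem 1** *Let $d=1$, $n=2$, $\omega=0.7298$, $\varphi_1=\varphi_2=1.4962$ and $\chi=l$. There is $l_0>0$ with the following property. For every $l\in(0,l_0]$, every initial state and every $\delta>0$, there is $D$ such that on $F(x)=(x-D)^2$*

$$P\big(F(p_t^i)\ge1\text{ for all }t\text{ and }i\big)\ge1-\delta .$$

The proof (Appendix 2) adapts the two-particle argument of Lehre and Witt (2013) to perturbations that never switch off.

### 3.2 Local convergence

The original proof needs a probability of improvement that is bounded below uniformly in time (its condition C2). It establishes only that this probability is positive. The difference matters because the variances in Eq. 2 can tend to zero. That proof also replaces Eq. 3 by a rule with a fixed improvement threshold. Throughout this paper we keep Eq. 3, which is how the algorithm was defined.

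### 3.3 Problem scale

A simple count, of the kind used by Teytaud and Gelly (2006), shows what can be hoped for. Let $F(x)=\|x-z\|^2$ with $z$ uniform in the unit ball, and fix the initialization and all random numbers. An iteration has at most $n2^n$ outcomes, given by the set of updated particles and the best index. So $g_t$ takes at most $n(n2^n)^t$ values as $z$ varies, and

$$P\big(F(g_t)\le\varepsilon\big)\le n\,(n2^n)^t\,\varepsilon^{d/2}.\tag{4}$$

A swarm of fixed size therefore needs $\Omega(d\log(1/\varepsilon))$ iterations.

## 4 Main results

### 4.1 General coefficients

Put $\bar\varphi=(\varphi_1+\varphi_2)/2$.

**Condition A.** The parameters satisfy $0<\omega<1$, $\varphi_1>0$, $\varphi_2>1$ and $0<l\sqrt d\le\lambda\le1$, where $\lambda$ is a number with

$$(1+4\lambda^2)\,\frac{\varphi_1^2+\varphi_2^2}{12}<\frac{1-\omega}{1+\omega}\,\bar\varphi\,(2+2\omega-\bar\varphi).\tag{5}$$

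For $\lambda=0$, Eq. 5 is the usual mean-square stability condition. In both theorems below, $n_0=n_0(\omega,\varphi_1,\varphi_2)$ is the number given by Lemma 4. It does not depend on $d$, $l$ or $F$.

**Theorem 2** *Assume Condition A and $n\ge n_0$. Let $F$ be continuously differentiable with bounded sublevel sets.*

*(a) For every $i$, $\nabla F(p_t^i)\to0$ in probability.*

*(b) Suppose also that $F$ is a Morse function, that is, $F\in C^2$ and its Hessian is nonsingular at every critical point. Then the distance from each $p_t^i$ to the set of local minimizers tends to zero in probability. In particular, LcRiPSO is locally convergent on $F$.*

**Theorem 3** *Assume Condition A and $n\ge n_0$. Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$, and let $L/\mu\le\kappa$. Let $r$ bound all of $\|x_0^i-x^*\|$, $\|V_0^i\|$ and $\sqrt d\,\sigma^i_{k,0}$. Let $T_\varepsilon$ be the first iteration at which $F(p_t^i)\le F(x^*)+\varepsilon$ for all $i$. Then*

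$$E\,T_\varepsilon\le C\left[\,l^{-2}\log\Big(2+\frac{Lr^2}{\varepsilon}\Big)+\log\Big(2+\frac r{\bar\sigma_0}\Big)\right],\tag{6}$$

*where $C$ depends only on $\omega,\varphi_1,\varphi_2,\lambda,n$ and $\kappa$.*

If the initial diameter of the swarm is comparable to $r$, then $r/\bar\sigma_0=O(1/l)$ and the first term absorbs the second.

Two facts drive the proofs. First, a small swarm on a slope expands (Lemma 4). Only projections onto the direction of descent enter that argument, which is why $n_0$ does not depend on $d$. Second, on a strongly convex function a swarm keeps its size only by improving its personal bests in proportion to that size (Lemma 6).

### 4.2 The specific model

For $\omega=0.7298$, $\varphi_1=\varphi_2=1.4962$ and $\lambda=0.23$, the left side of Eq. 5 is below $0.453$ and the right side is above $0.458$. For these coefficients $n_0$ is an absolute constant. Fix $n\ge n_0$ and $\kappa$, and take an initial swarm of diameter comparable to $r$.

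With $l=0.23/\sqrt d$, Eq. 6 gives $O(d\log(1/\varepsilon))$ expected function evaluations, which matches Eq. 4.

The experimentally tuned value in the original paper is $l=0.91\cdot0.51\,n^{-0.21}d^{-0.58}$. It satisfies $l\sqrt d\le0.23$ for $n\ge30$. Both theorems therefore cover the tuned algorithm when $n\ge\max\{n_0,30\}$, with hitting time $O(d^{1.16}\log(1/\varepsilon))$.

## 5 Comparisons

Table 1 lists the closest results for particle swarms. We know of no earlier bound of order $d\log(1/\varepsilon)$ for a finite swarm with inertia and exact personal and global bests.

**Table 1** Guarantees for particle swarms

| Work | Setting | Guarantee |
|---|---|---|
| Lehre and Witt (2013) | Noise of fixed size, sphere, $d=1$ | Finite expected hitting time |
| Schmitt and Wanka (2013) | Modified PSO, any $d$ | Local optimum, no rate |
| Schmitt (2015) | Standard PSO, unimodal, $d=1$ | Time $O(\log(1/\varepsilon))$ |
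| Borghi et al. (2026) | Noise floor, no memory | Mean-square error $O(1/n+\varepsilon)$ |
| Theorem 2 | Eqs. 1–3, $n\ge n_0$, Morse, any $d$ | All particles approach local minimizers |
| Theorem 3 | Eqs. 1–3, fixed $n\ge n_0$ and $\kappa$, $l\asymp d^{-1/2}$ | Time $O(d\log(1/\varepsilon))$ |

## 6 Conclusion and future work

The local convergence of LcRiPSO depends on the swarm size. Two particles can fail. Under Condition A, a number of particles that does not depend on the problem gives local convergence on Morse functions with bounded sublevel sets. With $l\asymp d^{-1/2}$ it also gives the optimal dependence on $d$ and $\varepsilon$ on smooth strongly convex functions.

The value of $n_0$ produced by the proof is far beyond practical swarm sizes, and the smallest valid value is unknown. The constant in Eq. 6 comes from an argument by contradiction, so its dependence on $\kappa$ and $n$ is not determined. Other topologies, other perturbations and nonsmooth objectives are not covered.

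## Appendix 1

This appendix contains the estimates shared by the proofs.

A *state* consists of all $x^i,V^i,p^i,\sigma^i_k$. It satisfies $F(p^i)\le F(x^i)$, the first line of Eq. 2, and $\bar\sigma>0$. In particular $l\|q_k-x\|\le\sigma_k$. The states form a Markov chain, and $\bar\sigma>0$ persists almost surely by Lemma 3(iii). In the lemmas, time $0$ refers to an arbitrary state. Step $s$ leads from time $s$ to time $s+1$, and $\mathcal F_s$ is the history up to time $s$.

For $h\in\mathbb R^d$ with $l\|h\|\le1$, put $|v|_h^2=\|v\|^2+\langle h,v\rangle^2$. The size of a state is

$$R^h=\max_{i,k}\big\{|x^i-g|_h,\ |p^i-g|_h,\ |V^i|_h,\ (\|h\|+\sqrt d)\,\sigma_k^i\big\},\qquad R=R^0 .$$

Its spread along a unit vector $u$ is

$$U=\max_iU^i,\qquad U^i=\max_k\big\{|\langle u,q_k^i-x^i\rangle|,\ \sigma^i_k\big\}.$$

Thus $\bar\sigma\le U\le\min\{\bar\sigma/l,\,2R\}$.

**Lemma 1** *Let $0\le l\sqrt d\le\lambda$. Let $a,b$ be bounded random variables, independent of $Z_1,Z_2$, such that $\phi=E(a+b)$ satisfies*

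$$\nu:=\operatorname{Var}(a+b)+\lambda^2E(a^2+b^2)<\frac{1-\omega}{1+\omega}\,\phi\,(2+2\omega-\phi).$$

*Define the free step by $V'=\omega V-(a+b)y+l\|y\|(aZ_1+bZ_2)$ and $y'=y+V'$. There are $\rho<1$ and a norm $|(y,V)|_*$, equivalent to $|y|_h+|V|_h$, such that $E|(y',V')|_*^2\le\rho^2|(y,V)|_*^2$. All constants depend only on $\omega$, $\lambda$ and the law of $(a,b)$.*

*Proof* We use the standard quadratic Lyapunov construction (see also Borghi et al. 2026). In the coordinates $(y,z)$, with $z=y-V$, the mean step is given by

$$M=\begin{pmatrix}1+\omega-\phi&-\omega\\1&0\end{pmatrix}.$$

Its spectral radius is less than one because $0<\phi<2+2\omega$. Let $P$ solve $P-M^TPM=\operatorname{diag}(1+\epsilon,\epsilon)$. At $\epsilon=0$, the variance formula for a second-order autoregression gives

$$P_{11}=\sum_{j\ge0}(M^j)_{11}^2=\frac{1+\omega}{(1-\omega)\,\phi\,(2+2\omega-\phi)} .$$

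So we can fix $\epsilon>0$ with $\nu P_{11}\le1$, and $P$ is then positive definite.

The form $\mathcal P=P_{11}\|y\|^2+2P_{12}\langle y,z\rangle+P_{22}\|z\|^2$ decreases in expectation by at least $\epsilon(\|y\|^2+\|z\|^2)$. The same form $\mathcal P_h$ in the scalars $\langle h,y\rangle,\langle h,z\rangle$ decreases in expectation by at least

$$\epsilon\big(\langle h,y\rangle^2+\langle h,z\rangle^2\big)-P_{11}E(a^2+b^2)\,l^2\|h\|^2\|y\|^2 .$$

Since $l\|h\|\le1$, we can take $|\cdot|_*^2=\mathcal P+\epsilon'\mathcal P_h$ with $\epsilon'$ small. □

By Eq. 5 the lemma applies to the coefficients in Eq. 1. If a recursion differs from the free step by an error term, Minkowski's inequality shows that its $L^2$ norms satisfy

$$A_{s+1}\le\rho A_s+C\,\|\text{error}_s\|_{L^2}.\tag{7}$$

**Lemma 2** *Let $l\sqrt d\le1$. For each $s$,*

$$\sum_{t\le s}\big(R^h_t+|g_t-g_0|_h\big)\le\xi R_0^h .$$

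*Here $\xi$ is a function of the Gaussian vectors of these steps, and each moment of $\xi$ is bounded in terms of $s,n,\varphi_1,\varphi_2$ only.*

*Proof* The variables $|Z|_h/(\|h\|+\sqrt d)$ have moments bounded uniformly in $d$ and $h$. By Eq. 1, the new velocities, and the distances of the new positions from $g_t$, are at most $CR_t^h$ times one plus the sum of these variables. Every new attractor is an old personal best or a new position. Finally, $(\|h\|+\sqrt d)\,l\le2$ and $\chi\le1$ control the new $\sigma_k$. Iterating gives the claim. □

Below, $\xi$ always denotes a variable with such moment bounds. We write $\log^-=\max\{-\log,0\}$.

**Lemma 3** *The following hold with constants that depend only on $\varphi_1,\varphi_2$.*

*(i) In every dimension, $P\big(\|y+\sigma Z\|\le\delta(\|y\|+\sigma\sqrt d)\big)\le C\delta$ for $(y,\sigma)\neq0$.*

*(ii) If $U_0^i>0$, then $P(|\langle u,x_1^i\rangle-c|\le\delta U_0^i)\le C\sqrt\delta$ for every real $c$.*

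*(iii) $E\big[(\log^-(U_1/U_0))^2\big]\le C_1^2$.*

*Proof* (i) We may assume $\delta\le1/4$. If $\|y\|\ge\sigma\sqrt d$, project onto $y$. The projection has density at most $C/\|y\|$ on $[-\|y\|/2,\|y\|/2]$, which gives the bound. Otherwise, the probability is at most $(2\pi)^{-d/2}$ times the volume of a ball of radius $2\delta\sqrt d$. This is at most $(2\sqrt e\,\delta)^d\le2\sqrt e\,\delta$.

(ii) Let $k$ attain $U_0^i$. By (i) in dimension one, $|\langle u,e_k\rangle|>\sqrt\delta\,U_0^i$ except with probability $C\sqrt\delta$. In that case, given all other variables, the event confines the uniform coefficient of $e_k$ to an interval of length $2\sqrt\delta$.

(iii) Let $U_0^i=U_0$ and $j\ne i$. Then $2U_1\ge|\langle u,x_1^i-x_1^j\rangle|$. Conditioning on $x_1^j$ and using (ii) gives $P(U_1\le\delta U_0)\le C\sqrt\delta$ for all $\delta$. □

For the constant $\theta$ of the next lemma, call a state *ordered along $u$* if

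$$\langle u,q_k^i-x^i\rangle\ge-\theta l\,\|q_k^i-x^i\|\quad\text{for all }i,k.$$

**Observation (a)** A state is ordered along $u$ if, on the convex hull of its positions and personal bests, $\nabla F\neq0$ and $-\nabla F/\|\nabla F\|$ is within $\theta l$ of $u$. This follows from $F(q_k^i)\le F(x^i)$ and the mean value theorem.

**Observation (b)** Replacing $u$ by $u'$ changes $U$ by a factor of at most $1+\|u-u'\|/l$, because $\|q_k-x\|\le\sigma_k/l$.

**Lemma 4** *Let $0<\omega<1$, $\varphi_1>0$ and $\varphi_2>1$. There are $n_0$, $m$ and $\theta\in(0,1)$, depending only on these three numbers, with the following property. Suppose that $n\ge n_0$ and that, with probability at least $1-\theta$, the states at times $0,\dots,m$ are ordered along $u$. Then there is a stopping time $1\le\tau\le m$ with*

$$E\log(U_\tau/U_0)\ge2 .$$

*Proof* Rescale so that $\max\{U_0,\max_{i,j}|\langle u,V_0^i-V_0^j\rangle|\}=1$. Write $z_s^i=\langle u,x_s^i\rangle$, $z^i_{-1}=\langle u,x_0^i-V_0^i\rangle$ and $G_s=\langle u,g_s\rangle$. Fix $\beta$ with $1<\beta<\min\{\varphi_2,1+\omega\}$. Constants $K>1$, $m\ge4$, $\theta$ and $n_0$ will be chosen in this order. The terms $O(\theta)$ may depend on $K$ and $m$.

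A particle *coasts* in a step if $a,b\le\theta$ and $|\langle u,Z_k\rangle|\le1$ for $k=1,2$. It *pushes* if $b\ge\beta$ and $\langle u,Z_k\rangle\ge0$ for $k=1,2$. If the state at time $s$ is ordered and $U_s<K$, then $\langle u,q_k-x\rangle\ge-\theta K$ for all particles. Therefore

$$\begin{aligned}z_{s+1}&=(1+\omega)z_s-\omega z_{s-1}+O(\theta)&&\text{when coasting,}\\ z_{s+1}&\ge(1+\omega)z_s-\omega z_{s-1}+\beta(G_s-z_s)-O(\theta)&&\text{when pushing.}\end{aligned}\tag{8}$$

*A group of similar particles.* The pairs $(z_0^i,z_0^i-z_{-1}^i)$ lie in a $2\times1$ rectangle. So the pairs of some set $B$ of at least $\theta^2n/6$ particles lie in one square of side $\theta$. Let $\bar z_s$ solve $\bar z_{s+1}=(1+\omega)\bar z_s-\omega\bar z_{s-1}$ with the initial values of one member of $B$.

Let $\mathcal G$ be the event that all of the following hold:

- the states at times $0,\dots,m$ are ordered;
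- some member of $B$ coasts in all $m$ steps;
- for each $s<m$, some member of $B$ coasts before step $s$ and pushes in step $s$.

Each pattern has a positive probability that does not depend on $d$, and different particles follow patterns independently. Hence $P(\mathcal G)\ge1-2\theta$ if $n_0$ is large.

Put $D_s=G_s-\bar z_s$. On $\mathcal G\cap\{\max_{s\le m}U_s<K\}$, Eq. 8 applied to these members gives

$$-O(\theta)\le D_s\le K+O(\theta),\qquad D_{s+1}\ge\beta D_s-O(\theta).\tag{9}$$

*Starting the growth.* There are $c_1>0$, depending only on the coefficients, and a particle $i$ such that $w_s=\bar z_s-z_s^i$ satisfies $P(|w_1|\ge c_1)\ge1/2$. To see this, fix a small $c_2>0$. If $U_0\ge c_2$, apply Lemma 3(ii) to a particle attaining $U_0$. Otherwise, the projected velocity of some particle differs from $\bar z_0-\bar z_{-1}$ by at least $1/2$. This contributes a term of absolute value at least $\omega/2$ to $w_1$, while the other terms have expected absolute value $O(c_2)$.

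Let $\mathcal A\in\mathcal F_4$ be the event that $|w_1|\ge c_1$ and that particle $i$ pushes in steps 2 and 3. Then

$$P(\mathcal A)\ge c_0:=(1-\beta/\varphi_2)^2/32,$$

which does not depend on $K$, $m$ or $\theta$.

We claim that on $\mathcal A\cap\mathcal G$ we have $U_s\ge K$ for some $s\le m$. Suppose not, and put $c=1+\omega-\beta\in(0,\omega)$. Since $G_s-z^i_s=D_s+w_s\ge w_s-O(\theta)$, Eq. 8 gives $w_{s+1}\le cw_s-\omega w_{s-1}+O(\theta)$ for $s=2,3$. Eliminating $w_2$ yields

$$(\omega-c^2)\,w_3+c\,w_4\le-\omega^2w_1+O(\theta).$$

Both coefficients on the left lie in $(0,1)$. So, whatever the sign of $w_1$, one of $w_1,w_3,w_4$ is at most $-\omega^2c_1/2+O(\theta)$. By the ordering, $D_s\ge-w_s-O(\theta)$. Equation 9 then gives $D_m\ge\beta^{m-4}\omega^2c_1/2-O(\theta)$. Choose $m$ with $\beta^{m-4}\omega^2c_1\ge4K$. For small $\theta$ this contradicts $D_m\le K+O(\theta)$, and the claim follows.

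*The stopping time.* Let $\tau$ be the first time at which $U_s\ge K$, truncated at $m$ on $\mathcal A$ and at $4$ off $\mathcal A$. Recall that $U_0\le1$. Lemma 3(iii), with the Cauchy–Schwarz inequality on $\mathcal A\setminus\mathcal G$, gives

$$E\log(U_\tau/U_0)\ge(c_0-2\theta)\log K-4C_1-mC_1\sqrt{2\theta}.$$

This is at least $2$ if $c_0\log K\ge4C_1+3$ and $\theta$ is small. □

We call the steps up to $\tau$ a *block*.

## Appendix 2

*Proof of Theorem 1* First take $F(x)=-x$, and put $S=\max_i\{|x^i-g|,|p^i-g|,|V^i|\}$.

Consider the dynamics with all $\sigma_k=0$. Call a particle *running* if $x=p$ and $V\ge0$. A running particle remains running. For $t\ge1$ we have $g_t\ge p_t\ge\max\{x_t,x_{t-1}\}$, and hence

$$x_{t+1}-p_t\ge(1+\omega-a_t-b_t)(x_t-p_t)+\omega(p_t-x_{t-1}).$$

The right side is nonnegative when $a_t+b_t\ge1+\omega$, which has a fixed positive probability. So the first time $T$ at which both particles are running satisfies $P(T\ge t)\le C\zeta^t$ with $\zeta<1$, uniformly in the initial state.

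After time $T$, the differences $y=x^1-x^2$ and $v=V^1-V^2$ obey $v'=\omega v-by$ and $y'=y+v'$. Here $b\sim U[0,\varphi_2]$ is the coefficient of the trailing particle. Lemma 1 applies with $a=0$ and $\lambda=0$, since the two sides of its condition are below $0.19$ and above $0.31$. Moreover $0\le V^i_{t+1}\le\omega V_t^i+\varphi_2|y_t|$. Thus $E[S_{T+s}\mid\mathcal F_T]\le C\rho^sS_T$ for some $\rho<1$.

At all times $S_{t+1}\le C_2S_t$ for a constant $C_2>1$. Choose $\alpha\in(0,1]$ with $\zeta C_2^\alpha<1$. Splitting according to the value of $T$ shows that $ES_j^\alpha/S_0^\alpha\to0$ uniformly in the state. Fix $j\ge1$ for which this ratio is at most $1/4$.

Now let $l>0$ and $\tilde S=S+\bar\sigma/\sqrt l$. Couple the run with the unperturbed run that uses the same coefficients. The update is Lipschitz in $(x,V,p)$, since the attractors are maxima. Because $\chi=l$, we have $\bar\sigma_{t+1}\le l\max\{\bar\sigma_t,2S_{t+1}\}$. So over $j$ steps the two runs differ by at most $\sqrt l\,\xi\tilde S_0$, and $\bar\sigma_j\le l\xi\tilde S_0$. For small $l$ it follows that

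$$E\tilde S_j^\alpha\le\big(\tfrac14+Cl^{\alpha/2}\big)\tilde S_0^\alpha\le\tfrac12\tilde S_0^\alpha .$$

Hence $\sum_tE\tilde S_t^\alpha<\infty$. The velocities are therefore summable and the positions bounded, almost surely.

Choose $D$ with $P(\sup_{t,i}x_t^i\le D-1)\ge1-\delta$. On this event the runs on $-x$ and on $(x-D)^2$ coincide, because both functions are strictly decreasing on $(-\infty,D]$. □

## Appendix 3

In this appendix we prove Theorem 2. Constants may depend on the coefficients and on $n$, $d$ and $l$. We first show that a small swarm on a slope expands before it has moved far.

**Lemma 5** *There are $\delta,\pi>0$ and $C'<\infty$, independent of $F$ and $r$, with the following property. Suppose that on the ball of radius $r$ around $g_0$ we have $\nabla F\ne0$ and $-\nabla F/\|\nabla F\|$ is within $\theta l$ of a unit vector $u$. If $R_0\le\delta r$, then with probability at least $\pi$ there is a time $t$ with $\bar\sigma_t\ge l\delta r$ and $R_t+\|g_t-g_0\|\le C'r$.*

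*Proof* Take $r=1$ and put $J_t=\sum_{s\le t}R_s$. Since $\|g_{s+1}-g_s\|\le R_s+R_{s+1}$, all positions and personal bests up to time $t$ lie within $3J_t$ of $g_0$. By Lemma 2 and Observation (a), there is $\eta>0$ such that Lemma 4 applies at time $t$ whenever $J_t\le\eta$.

Let $\delta<\eta$. Run consecutive blocks until the first block end $T$ at which $J_T>\eta$ or $U_T>2\delta$. Let $T_j$ be the earlier of $T$ and the end of block $j$, and put $A_j=EJ_{T_j}<\infty$.

Within a block, Jensen's inequality gives $EU_\tau\ge e^2U_0$. With Lemma 3(iii) it also gives $E[U_\tau\mid\mathcal F_s]\ge e^{-mC_1}U_s$ on $\{s\le\tau\}$. Hence $E\sum_{s\le\tau}U_s\le C\,E(U_\tau-U_0)$, and summing over blocks yields $E\sum_{s\le T_j}U_s\le C\,EU_{T_j}$. We also have $R_s\le CU_s+\sum_i\|V_s^i\|$ and $E[\|V_{s+1}^i\|\mid\mathcal F_s]\le\omega\|V_s^i\|+CU_s$. Therefore

$$A_j\le C\delta+C\,EU_{T_j}.\tag{10}$$

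For $M\ge1$ let $\pi_j=P\big(U_{T_j}>2\delta,\ J_{T_j}\le(M+1)\eta\big)$. If $J_{T_j}>(M+1)\eta$, then the factor $\xi$ of Lemma 2 for the last block exceeds $M$, and $J_{T_j}$ is at most $2\xi$ times the size at the start of that block. Summing $E[\xi;\,\xi>M]\le C/M$ over the blocks gives $E[J_{T_j};\,J_{T_j}>(M+1)\eta]\le CA_j/M$. Since $U_t\le2J_t$,

$$EU_{T_j}\le2\delta+2(M+1)\eta\,\pi_j+CA_j/M .$$

For a large fixed $M$, Eq. 10 now gives $A_j\le C_3(\delta+\eta\pi_j)$, with $C_3$ independent of $\delta$ and $j$.

In particular $E\log U_{T_j}$ is bounded above. Each block adds at least $2$ to $\log U$ in expectation, so $T<\infty$ almost surely. Let $\pi_\infty$ be the probability that $U_T>2\delta$ and $J_T\le(M+1)\eta$. Off this event $J_T>\eta$, so $(1-\pi_\infty)\eta\le C_3(\delta+\eta\pi_\infty)$. For $\delta\le\eta/(2C_3)$ we obtain $\pi_\infty\ge1/(2C_3+2)$. □

*Proof of Theorem 2* All personal bests stay in a compact sublevel set $\mathcal K$. We use two further observations.

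**Observation (c)** Suppose that the position, velocity, attractors and $\sigma_k$ of a particle are bounded, and that one of its $\sigma_k$ is bounded away from zero. Then its next position falls in any given ball with probability bounded away from zero. Indeed, given $a\ge\varphi_1/2$ and $b\ge\varphi_2/2$, that position is an isotropic Gaussian with bounded mean and with variance bounded above and below.

**Observation (d)** Suppose that from every state in a set $\mathcal S$, the value $F(g_t)$ eventually falls below $c$ with probability at least some fixed positive number. Then on the event $\{F(g_t)\ge c\text{ for all }t\}$, the set $\mathcal S$ is almost surely visited only finitely often. This follows from Lévy's zero–one law.

*Step 1: the states are bounded in $L^2$.* Fix a particle. Let $s_t=\max_k\sigma_{k,t}$, and let $A_t$ and $B_t$ be the $L^2$ norms of $|(x_t,V_t)|_*$ (with $h=0$) and of $s_t$. The second line of Eq. 2 applies only if $x_t\in\mathcal K$. Hence

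$$\big|\sigma_{k,t}-l\|x_t\|\big|\le C+s_{t-1}\mathbf 1\{x_t\in\mathcal K\}.$$

Lemma 3(ii) gives $E[s_{t-1}^2;\,x_t\in\mathcal K]\le C\,Es_{t-1}^{3/2}$. By Eq. 7,

$$A_{t+1}\le\rho A_t+C\big(1+B_{t-1}^{3/4}\big),\qquad B_t\le C\big(1+A_t+B_{t-1}^{3/4}\big).$$

The running maximum $B^*$ of $B_t$ thus satisfies $B^*\le C(1+(B^*)^{3/4})$. So both sequences are bounded.

*Step 2: either the global minimum is approached or the swarm contracts.* Let $\Omega_i=\{\lim_tF(p_t^i)>\min F\}$. Apply Observation (c) to a small ball around a global minimizer. For all positive $\epsilon$ and $M$ it gives

$$P\big(s_t\ge\epsilon,\ R_t\le M,\ F(p^i_t)\ge\min F+2\epsilon\big)\le C_{\epsilon,M}\,P\big(F(p^i_t)-F(p^i_{t+1})\ge\epsilon\big)\to0 .$$

Together with Step 1, this shows that $s_t\to0$ in probability on $\Omega_i$. Hence $\|p_t^i-g_t\|\to0$ in probability on $\Omega_i$. Off $\Omega_i$, the point $p_t^i$ approaches the set of global minimizers. The same holds for $g_t$ off $\Omega=\bigcap_i\Omega_i$.

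It therefore suffices to prove both statements for $g_t$ on $\Omega$. On $\Omega$ we have $\bar\sigma_t\to0$ in probability, and so $V_t-\omega^jV_{t-j}\to0$ in probability for each fixed $j$. By Step 1, $R_t\to0$ in probability on $\Omega$.

*Step 3: part (a).* Given $\epsilon>0$, uniform continuity of $\nabla F$ near $\mathcal K$ provides one radius $r$ for which Lemma 5 applies to all states with $g\in\mathcal K$, $\|\nabla F(g)\|\ge\epsilon$ and $R\le\delta r$. By Observation (c), from these states any level $c>\min F$ is passed with probability bounded below. By Observation (d), they are visited only finitely often on $\Omega$. Since $R_t\to0$ in probability on $\Omega$, part (a) follows.

*Step 4: part (b).* There are finitely many critical points in $\mathcal K$. Take one that is not a local minimizer and move it to the origin. Its Hessian $H$ is invertible and has a negative eigenvalue. Put

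$$\varrho=\|g\|+R,\qquad v=\max_i\|V^i\|,\qquad y^i=x^i+\frac{\omega V^i}{1-\omega},\qquad Y=\max_i\|y^i\|+\bar\sigma .$$

The point $y^i$ is where particle $i$ would come to rest if $a=b=0$. Note that $\varrho\asymp Y+v$.

Call a family of states *escaping* if, from all its members with sufficiently small $\varrho$, the value $F(g_t)$ falls below $F(0)$ with probability bounded away from zero. We show in four stages that the family of all states is escaping.

(E1) *The family $\{\bar\sigma\ge\epsilon\varrho\}$, for any $\epsilon>0$.* For small $\varrho$, the set $\{F<F(0)\}$ contains a ball of radius $c\varrho$ within distance $\varrho$ of the origin. Rescale by $\varrho$ and use Observation (c).

(E2) *The family $\{R\le\epsilon\|g\|\}$, for some $\epsilon>0$.* Since $\nabla F(x)=Hx+o(\|x\|)$, Lemma 5 applies with $r=c\|g\|$ for a small constant $c$. It leads to a state of type (E1).

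(E3) *The family $\{Y\ge\epsilon v\}$, for any $\epsilon>0$.* Here $\varrho_0\asymp Y_0$. Fix a small $\epsilon'$ and then a large $j$. With probability bounded below, all $\|Z\|\le1$ in the first $j$ steps, and all $a,b$ are so small that three things hold: $v_j\le\epsilon'Y_0$, each $y^i$ moves by at most $\epsilon'Y_0$, and $\varrho_j\le C\varrho_0$. If $\bar\sigma\ge\epsilon'Y_0$ at time $0$ or $j$, then (E1) applies. Otherwise $R_j\le C\epsilon'Y_0$ and $\|g_j\|\ge Y_0/2$, so (E2) applies.

(E4) *The family $\mathcal D=\{Y<\epsilon v,\ v\le\epsilon\}$, for small $\epsilon$.* In $\mathcal D$, all positions and personal bests equal $-\omega V^1/(1-\omega)+O(\epsilon v)$, and $V^i=V^1+O(\epsilon v)$. If two consecutive states lie in $\mathcal D$, subtracting their positions gives $V^1_{t+1}=\omega V_t^1+O(\epsilon v_t)$. So while the run stays in $\mathcal D$, the quantity $\varrho_t\asymp v_t$ decreases geometrically. Moreover, by Observation (a), any $m+1$ consecutive states in $\mathcal D$ are ordered along $u=HV^1/\|HV^1\|$, computed at the first of them. This direction changes by at most $l$ over those states.

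We claim that the run leaves $\mathcal D$ almost surely. If not, Lévy's law gives a starting state from which it stays forever with probability at least $1-\theta/2$. By Doob's maximal inequality, with probability at least $1/2$ the conditional probability of staying forever never drops below $1-\theta$.

Run blocks, recomputing $u$ at each start, as long as that conditional probability is at least $1-\theta$ at the start. By Lemma 4 and Observation (b), each block adds at least $2-\log2$ to $\log U$ in expectation. So the expected value of $\log U$, stopped after at most $j$ blocks, tends to infinity with $j$. However, the sizes at the starts of the blocks decrease geometrically, so the expectation of the stopped $U$ is bounded by Lemma 2. This contradiction proves the claim.

Lemma 2 and the geometric decrease also show that the exit state has $E\varrho\le C\varrho_0$. For small $\varrho_0$, with probability at least $1/2$ it is a state of type (E3) with $\varrho\le2C\varrho_0$. Hence $\mathcal D$ is escaping.

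By (E3) and (E4), the family of all states is escaping. If $F(g_t)\ge F(0)$ for all $t$, Observation (d) gives $\liminf\varrho_t>0$ almost surely. Otherwise $g_t$ eventually stays away from the origin, with the same conclusion. On $\Omega$, both $R_t$ and the distance from $g_t$ to the finite critical set tend to zero in probability. Hence $g_t$ approaches the local minimizers in probability. Finally, $\mathcal R_\varepsilon$ contains a neighborhood of each local minimizer. □

## Appendix 4

In this appendix we prove Theorem 3. Constants depend only on $\omega,\varphi_1,\varphi_2,\lambda,n,\kappa$, and we take $\mu=L/\kappa$.

For a state, let $\gamma=\|\nabla F(g)\|$ and $\Phi=\sum_i\big(F(p^i)-F(x^*)\big)$. We measure the size of the swarm in units of $F$:

$$w(v)=|\langle\nabla F(g),v\rangle|+l\gamma\|v\|+L\|v\|^2,$$

$$W=\max_{i,k}\big\{w(x^i-g),\ w(p^i-g),\ w(V^i),\ \gamma\sigma_k^i+Ld\,(\sigma_k^i)^2\big\}.$$

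**Lemma 6** *Under Condition A, for every $n\ge2$, we have $EW_s\le C(s)W_0$ for each $s$. Moreover, there are constants $m_1,m_2,C_0\ge1$ such that from every state*

$$EW_{m_1}\le\tfrac12W_0+C_0\,E(\Phi_0-\Phi_{m_2}).\tag{11}$$

*Proof* The algorithm commutes with translating and scaling the space and the values of $F$. So we may assume

$$g_0=0,\qquad F(0)=0,\qquad W_0=1,\qquad l\gamma+\sqrt L=1,$$

where in this proof $h=\nabla F(0)$ and $\gamma=\|h\|$. Write $|\cdot|=|\cdot|_h$ for vectors, and $F=\langle h,\cdot\rangle+Q$. Then $\|\nabla Q(y)\|\le L\|y\|$ and $L\le1$, so

$$|F(y)-F(y')|\le(1+\|y\|+\|y'\|)\,|y-y'|.\tag{12}$$

The definitions and $l\sqrt d\le1$ give

$$R_0^h\le3,\qquad W_s\le CR_s^h\,\big(1+\|g_s\|+R_s^h\big).\tag{13}$$

The first assertion now follows from Lemma 2.

The number $m_1$ is specified in Step 4. Suppose that Eq. 11 fails for every choice $m_2=C_0=j$. This gives a sequence of normalized instances, in which $d$, $l$, $\chi$, $F$ and the state may all vary, with $EW_{m_1}>1/2$ and $E(\Phi_0-\Phi_j)\le C/j$.

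All limits below are taken along this sequence at fixed times, and $o_P(1)$ denotes convergence to zero in probability. By Lemma 2 the quantities involved have bounded moments of all orders, so such terms also tend to zero in $L^2$. For a sequence of events $\mathcal E$, a quantity *vanishes on $\mathcal E$* if its product with $\mathbf 1_{\mathcal E}$ is $o_P(1)$. By assumption,

$$F(p^i_s)-F(p^i_{s+1})=o_P(1)\quad\text{for all }i,s.\tag{14}$$

For a fixed particle put $H_s=\sum_k\big(|q_{k,s}-x_s|+(\gamma+\sqrt d)\,\sigma_{k,s}\big)$.

*Step 1: if $F(x_{s+1})-F(p_s)$ vanishes on $\mathcal E$, then so does $H_s$.* Given all other variables, $F(x_{s+1})$ is a $\mu\|e_1\|^2$-strongly convex function of $a_s$. The values of $a_s$ for which it is within $\eta$ of $F(p_s)$ form at most two intervals, each of length at most $2\sqrt{\eta/(\mu\|e_1\|^2)}$. The same holds for $b_s$ and $e_2$. Hence

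$$P(\mathcal E,\ \mu\|e_k\|^2>\delta)\le P\big(\mathcal E,\ |F(x_{s+1})-F(p_s)|>\eta\big)+C\sqrt{\eta/\delta}.$$

As $\eta$ is arbitrary, $\sqrt L\,\|e_k\|$ vanishes on $\mathcal E$ for $k=1,2$. Then $Q(x_{s+1})-Q(x_s+\omega V_s)$ vanishes on $\mathcal E$, and therefore so does

$$F(x_s+\omega V_s)-F(p_s)+a_s\langle h,e_1\rangle+b_s\langle h,e_2\rangle .$$

This expression is affine in $a_s$ and in $b_s$. The same conditioning shows that $\langle h,e_k\rangle$ vanishes on $\mathcal E$.

By Lemma 3(i), in dimensions $d$ and $1$, both $\sqrt L\,(\|q_k-x\|+\sqrt d\,\sigma_k)$ and $|\langle h,q_k-x\rangle|+\gamma\sigma_k$ vanish on $\mathcal E$. Finally, $l\gamma\,(\|q_k-x\|+\sqrt d\,\sigma_k)\le2\gamma\sigma_k$ and $l\gamma+\sqrt L=1$. So $H_s$ vanishes on $\mathcal E$.

*Step 2: the attractors come to rest.* Let $\mathcal E$ be the event that the particle *succeeds* in step $s$, that is, $F(x_{s+1})\le F(p_s)$. By Eq. 14 and Step 1, $H_s$ vanishes on $\mathcal E$. If $H_{t+1}$ vanishes on $\mathcal E$, then by Eqs. 12 and 14 so does $F(x_{t+1})-F(p_t)$, and hence so does $H_t$. Thus $H_0,\dots,H_s$ all vanish on $\mathcal E$. By Eq. 1, so does $|V_{s+1}-\omega^{s+1}V_0|$.

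An attractor can move only to the new position of a successful particle. Likewise, the second line of Eq. 2 applies only after a success. Since $|V_0|\le3$, we obtain

$$|p_{s+1}-p_s|+|g_{s+1}-g_s|\le6\,\omega^s+o_P(1)\qquad(s\ge0),\tag{15}$$

$$(\gamma+\sqrt d)\,\big|\sigma_{k,s}-l\|q_{k,s}-x_s\|\big|=o_P(1)\qquad(s\ge1).\tag{16}$$

In particular, with $C_*=6/(1-\omega)$, both $|p_s|$ and $|g_s|$ are at most $3+C_*+o_P(1)$.

*Step 3: the attractors come together.* We claim that

$$|p_s-g_s|\le C_*\omega^s+o_P(1).\tag{17}$$

This is clear for $s=0$. Suppose that it fails for some particle and some $s\ge1$. Then there is $\delta>0$ such that, along a subsequence, the event $\mathcal E=\{|p_s-g_s|\ge C_*\omega^s+2\delta\}$ has probability at least $\delta$. By Eq. 15, for each fixed $t\ge s$ we have $H_t\ge|p_t-g_t|\ge\delta$ on $\mathcal E$, except with probability tending to zero. By Step 2,

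$$P(\mathcal E,\ \text{the particle succeeds in step }t)\to0\qquad(t\ge s).\tag{18}$$

We contradict this by bringing the particle to rest at its personal best and then moving it slightly towards $g$.

Choose $a_0\in(0,\varphi_1]$ so small that Lemma 1 applies to $a\sim U[0,a_0]$ and $b=0$. Put $b_0=1/(84\kappa)$. For fixed $M>s$ and $\eta>0$, condition on $\mathcal E$ and on the following values of this particle's coefficients:

- $a\le a_0$ and $b\le\eta$ in steps $s,\dots,M-1$;
- $a\le\eta$ and $b_0/2\le b\le b_0$ in step $M$.

The conditioning event has probability bounded below along the sequence, so $o_P(1)$ terms remain $o_P(1)$. The moment bounds of Lemma 2 grow by at most a factor $1/\delta$. Equations 7, 16 and 18 show that, under the conditional law,

$$\limsup\big\|\,|x_M-p_M|+|V_M|\,\big\|_{L^2}\le C(s,\delta)\,\rho^{M-s}+C(M,\delta)\,\eta .$$

Write $p=p_M$, $g=g_M$, $D=g-p$, $b=b_M$ and $Z=Z_{2,M}$. By Eqs. 1 and 16, the point $x_{M+1}$ differs from

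$$\tilde x=p+b\,(D+l\|D\|Z)$$

by a vector whose norm $|\cdot|$ has arbitrarily small upper limit in $L^2$, if $M$ is large and then $\eta$ is small.

With probability at least $1/10$ we have both $\langle\nabla F(p),Z\rangle\le-\|\nabla F(p)\|$ and $l^2\|Z\|^2\le20$. In that case smoothness gives

$$F(\tilde x)\le F(p)+b\,\langle\nabla F(p),D\rangle-bl\,\|\nabla F(p)\|\,\|D\|+21Lb^2\|D\|^2 .$$

By strong convexity and $21Lb\le\mu/4$, it follows that $F(\tilde x)\le F(p)-b\Gamma$, where

$$\Gamma=\big(F(p)-F(g)\big)+\tfrac\mu4\|D\|^2+l\,\|\nabla F(p)\|\,\|D\| .$$

All three terms are nonnegative. When $|p|,|g|\le4+C_*$, we have

$$\sqrt L\,\|D\|\le2\sqrt{\kappa\Gamma},\qquad\max\big\{l\gamma\|D\|,\ |\langle h,D\rangle|\big\}\le\Gamma+C\sqrt L\,\|D\| .$$

So $|D|\le C(\Gamma+\sqrt\Gamma)$. Except with probability tending to zero, these bounds hold and $|D|\ge\delta$. Then $b\Gamma$ is bounded below by a positive number independent of $M$ and $\eta$.

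By Eq. 12, we can therefore fix $M$ and $\eta$ so that the particle succeeds in step $M$ with conditional probability at least $1/20$ in all late instances. This contradicts Eq. 18 and proves Eq. 17.

*Step 4: the swarm contracts.* For $s\ge1$, the pair $(x_s-g_s,V_s)$ performs the free step of Lemma 1 up to the error terms

$$a_s(p_s-g_s),\qquad g_{s+1}-g_s,\qquad\text{and bounded multiples of }\big(\sigma_{k,s}-l\|x_s-g_s\|\big)Z_{k,s}.$$

By Eqs. 15–17, their $L^2$ norms are at most $C\omega^s+o(1)$. Equation 7, together with Eqs. 16 and 17, gives $\limsup\|R_s^h\|_{L^2}\le C\rho_1^s$ for some $\rho_1<1$. By Eq. 13, $\limsup EW_s\le C_4\rho_1^s$.

The constants $C_4$ and $\rho_1$ depend neither on the sequence of instances nor on $m_1$. Taking $m_1$ with $C_4\rho_1^{m_1}<1/2$ gives a contradiction. □

*Proof of Theorem 3* Define a function of the state by

$$\Psi=\sum_{s<m_1}EW_s+C_0\sum_{s<m_2}E\Phi_s ,$$

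where the chain is started in that state. Lemma 6 and the Markov property give

$$W+\Phi\le\Psi\le C(W+\Phi),\qquad E\Psi_1\le\Psi_0-\tfrac12W_0 .\tag{19}$$

Put $X=W/(l^2\Psi)$. From now on, measure $U$ along $u(g)$, where $u(y)=-\nabla F(y)/\|\nabla F(y)\|$ and $u(x^*)$ is any unit vector. Note that $U\le2R\le2\sqrt{W/L}$.

*Change of direction.* Let $y$ be any point in the convex hull of the positions and personal bests at times $0,\dots,m$. We claim that

$$\|u(y)-u(g_0)\|\le C\xi\,l\sqrt{X_0}.\tag{20}$$

Since $F(p^i)-F(g)\le W$ and $F(g)-F(x^*)\le\gamma^2/(2\mu)$, we have $\Psi\le C_5(W+\gamma^2/L)$. If $W_0\ge\Psi_0/(2C_5)$, then $l\sqrt{X_0}$ is bounded below and Eq. 20 is trivial. Otherwise $\gamma_0^2\ge L\Psi_0/(2C_5)$, and Lemma 2 gives

$$\|u(y)-u(g_0)\|\le\frac{2\,\|\nabla F(y)-\nabla F(g_0)\|}{\gamma_0}\le\frac{2\xi\sqrt{LW_0}}{\gamma_0}\le C\xi\,l\sqrt{X_0}.$$

In this second case, a bound below $2$ also ensures that $\nabla F(y)\ne0$.

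Fix a small constant $\eta>0$ and distinguish two cases.

*Case (1): $X_0\le\eta$.* By Eq. 20, Markov's inequality and Observation (a), Lemma 4 applies. We run one block. By Observation (b) and Eq. 20, after the direction is updated,

$$E\log(U_\tau/U_0)\ge2-C\sqrt\eta\ge1 .$$

By Eq. 19 and Jensen's inequality, $E\log(\Psi_\tau+\varepsilon)\le\log(\Psi_0+\varepsilon)$.

*Case (2): $X_0>\eta$.* We run one step and put $\tau=1$. Lemma 3(iii), Observation (b) and Eq. 20 give

$$E\log(U_1/U_0)\ge-C_1-C\sqrt{X_0}\ge-C_6X_0 .$$

If $\Psi_0>\varepsilon$, then Eq. 19 and Jensen's inequality give

$$E\log\frac{\Psi_1+\varepsilon}{\Psi_0+\varepsilon}\le-\frac{W_0}{2(\Psi_0+\varepsilon)}\le-\frac{l^2X_0}4 .$$

*The potential.* Let $K=4(C_6+1/\eta)$ and

$$\Lambda=K\,l^{-2}\log\Big(1+\frac\Psi\varepsilon\Big)+\log\frac{2\sqrt{(\Psi+\varepsilon)/L}}{U}.$$

Both terms are nonnegative. In both cases above, $E\Lambda_\tau\le\Lambda_0-1$ whenever $\Psi_0>\varepsilon$.

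Repeat these moves until $\Psi\le\varepsilon$. Their expected number is at most $\Lambda_0$, and each takes at most $m$ iterations. Since $\Phi\le\Psi$, we obtain $ET_\varepsilon\le m\Lambda_0$.

If $\Psi_0\le\varepsilon$, then $T_\varepsilon=0$. Otherwise, the bounds $\varepsilon<\Psi_0\le CLr^2$ and $U_0\ge\bar\sigma_0$ turn $m\Lambda_0$ into the right side of Eq. 6. □
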